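# Matching the Optimal Action-Value Function by Economic NMPC with Fixed Terminal Conditions Can Require a Non-Measurable Stage Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic Nonlinear Model Predictive Control (ENMPC) can reproduce the optimal action-value function of a Markov Decision Process despite a wrong model, if its stage and terminal costs are both tuned. In this paper, we ask whether tuning the terminal cost can be avoided at a finite horizon $N$. We consider a discounted scheme with neither terminal cost nor storage function, and a scheme with a free storage function and a terminal constraint at a reachable optimal steady state. For deterministic models, finite input sets and bounded action-value functions, we prove that both schemes always admit an exact tuning. Whether such a tuning can always be approximated depends on $\kappa=\gamma+\dots+\gamma^m$, where $\gamma$ is the discount factor and $m=N-1$ or $m=N-2$, respectively. If $\kappa\le1$, a simple iteration reaches any accuracy. If $\kappa>1$, we construct a smooth, exactly modeled system with a three-dimensional state for which every measurable stage cost leaves a fixed error on a fixed fraction of the state space. For finite state spaces and rational data, tuning is then PPAD-complete. The lower bounds concern the action-value function, not the policy alone.

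## I. Introduction

Many Reinforcement Learning (RL) methods, $Q$-learning among them, fit a parametrized function to the optimal action-value function $Q_\star$ of a Markov Decision Process (MDP). Gros and Zanon [1] proposed to generate this function by an ENMPC scheme. Their justification is a representation theorem. For a possibly wrong model $f$, and under a finiteness assumption, the scheme with stage cost

$$\hat L(s,a)=Q_\star(s,a)-\gamma V_\star(f(s,a))$$

and with the optimal value function $V_\star$ as terminal cost reproduces $Q_\star$ at every horizon. This suggests that a rich enough cost parametrization can always drive the fitting error to zero.

The terminal cost is removed in [1, Corollary 1] only in the limit $N\to\infty$. Yet two standard forms of ENMPC have a finite horizon and no terminal cost to tune. One leaves the end of the prediction free [2]. The other constrains it to a steady state [3].

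The theorem of [1] has since been extended to undiscounted schemes [4], again with terminal cost $V_\star$ or an infinite horizon, and to stability-constrained MDPs [5]. The models for which the unmodified stage cost is optimal are characterized in [6], also with terminal cost $V_\star$. Suboptimality bounds for a given quadratic cost under model mismatch appear in [7]. At infinite horizon, recovering a cost from an action-value function takes one line, a fact used in imitation learning [8]. We are not aware of a representation theorem, or of a lower bound, for the two finite-horizon schemes above.

In this paper, we provide both, for deterministic models with finitely many inputs and bounded $Q_\star$. Under the assumptions of Section II, an exact tuning exists at every horizon $N\ge2$ (Theorem 1). For $\kappa\le1$, tunings of any accuracy are computed by iteration (Theorem 2). For every $\kappa>1$, reaching a fixed accuracy is PPAD-hard even when $Q_\star$ is given (Theorem 3). Our main result is that for every $\kappa>1$ there is a smooth system on which a fixed accuracy is out of reach of all measurable stage costs (Theorem 4). It is therefore out of reach of neural networks of any size. For undiscounted ENMPC with a terminal point constraint, $\kappa>1$ means $N\ge4$.

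Our constructions use three earlier ideas. The logic gates are those of the Pure-Circuit problem [9]. The obstruction to measurability adapts the parity rule of Simon and Tomkowicz [10], who built a Bayesian game on a Cantor set with no measurable approximate equilibrium. They use two independent shift maps. To obtain a smooth system in finite dimension, we replace independence by a spectral gap, proved by Fourier analysis in the manner of [11].

Section II treats existence and the case $\kappa\le1$. Section III embeds circuits in the tuning problem and settles its complexity. Section IV constructs the smooth system.

## II. Exact Tuning under Fixed Terminal Conditions

We consider a state set $\mathcal S$, a finite input set $\mathcal A$, a deterministic model $f:\mathcal S\times\mathcal A\to\mathcal S$, and a horizon $N\ge2$. The real system may be stochastic and unrelated to $f$. It enters only through $Q_\star$, which we assume bounded. We write $V_\star=\min_aQ_\star$ and $A_\star=Q_\star-V_\star\ge0$, and $\|\cdot\|$ is the supremum norm.

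A *path* from $s$ satisfies $x_0=s$ and $x_{k+1}=f(x_k,u_k)$. For a real-valued stage cost $\ell$, let $V_n^\ell(s)$ be the minimum of $\sum_{k<n}\gamma^k\ell(x_k,u_k)$ over the admissible $n$-step paths from $s$, or $+\infty$ if there is none. A *tuning* $\theta=(\lambda,\ell)$ adds a real-valued storage function $\lambda$. As in [1], it generates

$$Q_\theta(s,a)=\lambda(s)+\ell(s,a)+\gamma V^\ell_{N-1}(f(s,a)).\tag{1}$$

Its *error* at $s$ is $\max_a|Q_\theta(s,a)-Q_\star(s,a)|$. It is *exact* if $Q_\theta=Q_\star$, in which case it also delivers $V_\star$ and the optimal policy. We study two schemes.

- **Scheme F (free end point).** Here $0<\gamma<1$, all paths are admissible, and $\lambda=0$. We set $m=N-1$.
- **Scheme T (terminal constraint).** Here $0<\gamma\le1$, a path is admissible if it ends at $s_{\rm e}$, and $\lambda$ is free. We assume that $f(s_{\rm e},a_{\rm e})=s_{\rm e}$ for an input with $A_\star(s_{\rm e},a_{\rm e})=0$, and that every state can be steered to $s_{\rm e}$ in $N-1$ steps. We set $m=N-2$.

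In Scheme F, a free $\lambda$ would amount, by cost rotation, to a free terminal cost, which is the case covered by [1]. In Scheme T, a terminal cost would only add a constant, so all the cost functions of [1] are free. For both schemes we define

$$\kappa=\sum_{k=1}^m\gamma^k .$$

### A. Reduction to a Fixed-Point Equation

For $Q:\mathcal S\times\mathcal A\to\mathbb R$ and $U:\mathcal S\to\mathbb R$, let

$$G_Q(U)(s)=\min\Big[\sum_{k=0}^{N-2}\gamma^kQ(x_k,u_k)-\sum_{k=1}^m\gamma^kU(x_k)\Big],\tag{2}$$

where the minimum is over the admissible $(N-1)$-step paths from $s$. We abbreviate $G=G_{Q_\star}$. This map reverses the pointwise order and is $\kappa$-Lipschitz.

**Lemma 1.**

(i) *Given $U$, take $\ell=Q_\star-\gamma U\circ f$ in Scheme F. In Scheme T, take $\ell(s,a)=Q_\star(s,a)-U(s)$ and $\lambda=U$. Then*

$$Q_\theta-Q_\star=\gamma\,(G(U)-U)\circ f.\tag{3}$$

(ii) *Given any tuning, let $W=V^\ell_{N-1}$. Set $U=W$ in Scheme F, and $U=\lambda+W+\gamma^{N-1}W(s_{\rm e})/(1+\kappa)$ in Scheme T. Then $U=G_{Q_\theta}(U)$.*

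*Proof.* For (i), summing $\ell$ along paths gives $V^\ell_{N-1}=G(U)$ in Scheme F and $V^\ell_{N-1}=G(U)-U$ in Scheme T. Substitution in (1) yields (3).

For (ii), insert $\ell=Q_\theta-\lambda-\gamma W\circ f$ in the definition of $W$. In Scheme F, this gives the claim. In Scheme T, it gives

$$\lambda+W=G_{Q_\theta}(\lambda+W)-\gamma^{N-1}W(s_{\rm e}).$$

The claim follows because $G_Q(U+c)=G_Q(U)-\kappa c$ for constants $c$. ∎

### B. Existence and Approximation

**Theorem 1.** *In both schemes, $G$ has a fixed point $U^\star$ with $\|U^\star\|\le c(\gamma,N)\|Q_\star\|$. Hence a bounded exact tuning exists.*

*Proof.* Let $R=\gamma^{N-1}(1+\gamma)\|V_\star\|/(1-\gamma^N)$ in Scheme F, and $R=0$ in Scheme T. Define

$$H(U)=\max\{V_\star-R,\;G(U)\}.\tag{4}$$

Since $H$ reverses order, it maps the box $\{U:V_\star-R\le U\le H(V_\star-R)\}$ into itself. The box is convex, is compact in the product topology, and satisfies the stated norm bound. Each value $H(U)(s)$ depends continuously on finitely many values of $U$. Tychonoff's fixed-point theorem therefore gives $U=H(U)$.

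Let $D=G(U)-U$. Then $D$ is bounded, $D\le0$, and $D(s)=0$ wherever $U(s)>V_\star(s)-R$. We show that $D=0$, using the cost $\ell$ of Lemma 1(i).

*Scheme F.* Using an optimal input gives $V_1^\ell\le(1+\gamma)\|V_\star\|+\gamma R$. Each dynamic programming step multiplies a constant upper bound on a difference by $\gamma$. Since $V_0^\ell=0$, we obtain

$$V^\ell_{N-1}-V^\ell_{N-2}\le\gamma^{N-2}\big[(1+\gamma)\|V_\star\|+\gamma R\big]=R/\gamma .$$

Suppose that $D(s)<0$, so that $U(s)=V_\star(s)-R$. Let $a$ be a minimizing first input for $V_{N-1}^\ell(s)=G(U)(s)$, and let $s'=f(s,a)$. Then

$$G(U)(s)=Q_\star(s,a)-\gamma U(s')+\gamma V^\ell_{N-2}(s')\ge V_\star(s)-R+\gamma D(s').$$

Thus $D(s)\ge\gamma\inf D$. This also holds where $D(s)=0$. As $\gamma<1$, it follows that $D=0$.

*Scheme T.* Here $D=V_{N-1}^\ell$ and $\ell(s_{\rm e},a_{\rm e})=V_\star(s_{\rm e})-U(s_{\rm e})\le0$. Extending a path by waiting at $s_{\rm e}$ shows that $V_n^\ell\ge D$ for $n\le N-1$.

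Take an admissible $(N-1)$-step path. If none of its stage costs is negative, its cost is nonnegative. Otherwise, let $k$ be the first stage with a negative cost. Then $U(x_k)>V_\star(x_k)$, so $D(x_k)=0$. The cost of the path is at least $\gamma^kV^\ell_{N-1-k}(x_k)\ge\gamma^kD(x_k)=0$. Hence $D\ge0$, and so $D=0$. ∎

This proof gives neither an algorithm nor any regularity. Both are available when $\kappa\le1$.

**Theorem 2.** *Let $\kappa\le1$, $0<t\le1$, $U_0=0$ and $U_{n+1}=tG(U_n)$. The tuning obtained from $U_n$ by Lemma 1(i) satisfies*

$$\|Q_\theta-Q_\star\|\le2\|U^\star\|\,\big[1-t+(t\kappa)^n\big].$$

*If $\mathcal S$ is a Borel subset of a Euclidean space and $f,Q_\star$ are Borel, these tunings are Borel. If in addition $\kappa<1$, an exact Borel tuning exists.*

*Proof.* Let $\rho=\|U^\star\|$. We have $\|U_{n+1}-U^\star\|\le t\|U_n-U^\star\|+(1-t)\rho$. By induction, $\|U_n-U^\star\|\le\rho$, and hence $\|G(U_n)\|\le2\rho$. It follows that $\|U_{n+1}-U_n\|\le2\rho(t\kappa)^n$. The bound now results from (3) and

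$$G(U_n)-U_n=(1-t)G(U_n)+U_{n+1}-U_n .$$

The map $G$ preserves Borel functions. For $\kappa<1$ and $t=1$, the iterates converge uniformly to $U^\star$. ∎

Two observations connect these results to [1].

- Choosing $U=V_\star$ in Lemma 1(i) gives the cost $\hat L$ in Scheme F, and its rotated form $A_\star$ in Scheme T. Following an optimal policy in (2), except for the last step in Scheme T, shows that

$$\|Q_\theta-Q_\star\|\le2\gamma^{m+1}\|Q_\star\|.\tag{5}$$

  In Scheme T, this bound assumes that every state can reach $s_{\rm e}$ in one step.
- In Scheme T, the same choice is exact if an optimal policy steers the model from every state to $s_{\rm e}$ within $N-1$ steps. In our hard examples, it does so within $N$ steps.

## III. Circuits Inside the Tuning Problem

From here on we assume $\kappa>1$, so that $m\ge2$ and $\gamma>1/2$. We set

$$\eta=\frac{\kappa-1}{16\kappa},\qquad \epsilon_0=\frac{(\kappa-1)\gamma^m}{1024\,\kappa^4}.\tag{6}$$

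The idea is that (2) can act as an inverting amplifier of gain $\kappa$. A gain above one is enough to build logic gates that tolerate errors.

### A. Circuits and Networks

Following [9], a *circuit* is a set of nodes, each of which is the output of exactly one gate. Cycles are allowed. An assignment gives each node a value in $\{0,1,\bot\}$, and the values $0,1$ are called *pure*. There are two kinds of gates.

- NOR has two inputs. Its output must be $1$ if both inputs are $0$, and must be $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output must be pure. If the input is pure, both outputs must equal it.

Finding an assignment that satisfies all gates of a finite circuit is PPAD-complete [9, Theorem 2.1]. We will also use infinite circuits, and we allow the two inputs of a NOR gate to coincide.

A *network* is a set of nodes $v$, each with two predecessors $\sigma_1(v),\sigma_2(v)$ and a bias $b(v)\in\{0,\pm1/4\}$. A real function $w$ on the nodes is *consistent at $v$* if

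$$\Big|w(v)-\min\big\{1,\;b(v)-\kappa w(\sigma_1(v)),\;b(v)-\kappa w(\sigma_2(v))\big\}\Big|\le\eta.\tag{7}$$

We read $w\ge1/2$ as $1$, $w\le-1/2$ as $0$, and other values as $\bot$.

**Lemma 2.** *Each gate can be replaced by a number of network nodes depending only on $\kappa$, such that consistency at these nodes implies that the gate is satisfied.*

*Proof.* Note that $\eta\le\min\{1,\kappa-1\}/16$. A NOR gate is one node of bias $0$. If a predecessor has value at least $1/2$, the node has value at most $-\kappa/2+\eta\le-1/2$. If both have values at most $-1/2$, it has value at least $\min\{1,\kappa/2\}-\eta\ge1/2$.

Call a node an *inverter* if it has bias $0$ and equal predecessors. If its input has modulus at least $r\in[1/8,1/2]$, its output has the opposite sign and modulus at least $r+\eta$, because $(\kappa-1)r\ge2\eta$. A chain of at least $1/\eta$ inverters therefore turns any input of modulus at least $1/8$ into a pure value.

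For PURIFY with input value $y$, take two nodes with biases $\pm1/4$ that read only this input. Call their values $y_\pm$. If $y\le0$, then $y_+\ge1/8$. If $y\ge0$, then $y_-\le-1/8$. If $|y|\ge1/2$, both have modulus at least $1/8$ and sign opposite to $y$. Follow each by a chain of inverters of odd length at least $1/\eta$. The ends of the chains are the outputs. ∎

### B. A Control System for Every Network

Let $K=4\kappa$ and $C=K(1+\kappa)\gamma^{-m}$. Let $K_0=0$ in Scheme F and $K_0=K$ in Scheme T.

Each node $v$ has *working states* $(v,j)$ for $1\le j\le m$, and *exit states* $(v,-j)$ for $1\le j\le m+1$. Inputs $1,\dots,4$ act as follows, with an associated weight $q(s,a)$.

| State | Input | Next state | $q$ |
|---|---|---|---|
| working, $(v,j)$ | $a=1,2$ | $(\sigma_a(v),1)$ | $b(v)$ |
| working, $(v,j)$ | $3$, if $j<m$ | $(v,j+1)$ | $0$ |
| working, $(v,j)$ | $4$, or $3$ if $j=m$ | $(v,-1)$ | $1-K_0\sum_{k=1}^{m-1}\gamma^k$ |
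| exit, $(v,-j)$, $j\le m$ | $1,\dots,4$ | $(v,-j-1)$ | $K_0$ |
| exit, $(v,-m-1)$ | $1,\dots,4$ | itself in F, $s_{\rm e}$ in T | $K_0$ |

Let $\Phi(v,j)=C$ if $|j|<m$, and $\Phi(v,j)=0$ otherwise.

In Scheme F, we set $Q_\star(s,a)=q(s,a)-\Phi(s)$. In Scheme T, we set $Q_\star=q$ for inputs $1,\dots,4$. We also add an input $5$ that leads to $s_{\rm e}$, with $Q_\star(s,5)=\Phi(s)+C$. The state $s_{\rm e}$ is absorbing and has $Q_\star(s_{\rm e},\cdot)=0$.

We let the real system equal the model, with stage cost

$$L=Q_\star-\gamma V_\star\circ f.\tag{8}$$

Then $Q_\star$ is a bounded solution of the Bellman equation, so it is the optimal action-value function if $\gamma<1$.

In Scheme T, the weight for entering $(v,-1)$ is below $-1$, so this move is the optimal one at every working state. Every optimal policy thus reaches $s_{\rm e}$ within $m+2=N$ steps. For $\gamma=1$, an $n$-step path costs $V_\star(x_0)+\sum_{k<n}A_\star(x_k,u_k)-V_\star(x_n)$. This tends to infinity along any trajectory that never reaches $s_{\rm e}$. Hence $Q_\star$ is optimal in this case too.

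**Lemma 3.** *Given a tuning, take $U$ from Lemma 1(ii). Let $Z=U+\Phi$ in Scheme F and $Z=U-K$ in Scheme T, and define*

$$w(v)=\kappa^{-1}\sum_{j=1}^m\gamma^jZ(v,j).$$

*Suppose that the error is at most $\epsilon=\eta/(4\kappa)$ at every state, other than $s_{\rm e}$, that is reachable in at most $2N$ steps from a working state of $v$. Then $w$ is consistent at $v$.*

*Proof.* We use the equation $U=G_{Q_\theta}(U)$ at the working states within $m$ steps of those of $v$, at the exit states of their nodes, and at $s_{\rm e}$. The hypothesis covers every error used below.

*Step 1: exit states satisfy $|Z|\le2\epsilon$.* In Scheme F, every path from an exit state $s$ is at an absorbing state $o$ at time $m$. With $\ell_o=\min_a\ell(o,a)$, we have

$$\min_aQ_\theta(s,a)=U(s)+\gamma^m\ell_o,\qquad \min_aQ_\theta(o,a)=(1+\kappa)\ell_o .$$

Since $V_\star(s)=-\Phi(s)$ and $V_\star(o)=0$, the bound follows.

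In Scheme T, all $(m+1)$-step paths from an exit state or from $s_{\rm e}$ are admissible. The equation reads

$$\min\sum_{k=0}^m\gamma^k\big[Q_\theta(x_k,u_k)-U(x_k)\big]=0.$$

Induction backwards from $s_{\rm e}$ gives $U=\min_aQ_\theta$ at all these states. Since $V_\star=K$ at exit states, the bound follows.

*Step 2: the equation at a working state $s$.* Replacing $Q_\theta$ by $Q_\star$ at states other than $s_{\rm e}$ changes each bracket in (2) by at most $(1+\kappa)\epsilon\le\eta/2$. We claim that, up to this error,

$$Z(s)=\min\Big[P-\sum_{k=1}^t\gamma^kZ(x_k)\Big],\qquad P=\sum_{k<t}\gamma^kq(x_k,u_k)+\gamma^t\Phi(x_t)+p_t.\tag{9}$$

The minimum is over $t$-step paths with inputs $1,\dots,4$, and $p_t=\gamma^tC-K\sum_{k=0}^t\gamma^k$. The numbers $p_t$ decrease with $t$, and $p_{m-1}=K/\gamma$, $p_m=0$.

In Scheme F, only $t=m$ occurs, and (9) follows because the terms in $\Phi$ telescope. In Scheme T, an admissible path first reaches $s_{\rm e}$ by using input $5$ at some time $t\le m$. Its later terms have minimum zero, because $U(s_{\rm e})=\min_aQ_\theta(s_{\rm e},a)$. Substituting $U=Z+K$ gives (9), with $0\le t\le m$.

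*Step 3: comparing paths.* Let $s=(v',j)$. The paths with $t=m$ and $\Phi(x_m)=0$ are of two kinds.

- The path enters $(v',-1)$ at once. Then $P=1$, and by Step 1 its bracket in (9) is within $2\kappa\epsilon=\eta/2$ of $1$.
- The path uses an input $a\in\{1,2\}$ and then only input $3$. Its bracket is $b(v')-\kappa w(\sigma_a(v'))$.

The first kind shows that $Z\le1+\eta\le2$ at every working state under consideration.

Every other path has $P\ge K-\kappa$. Indeed, the biases contribute at least $-\kappa$. If $\Phi(x_t)=C$, entering an exit chain contributes at least $-K\kappa$, while $\gamma^tC\ge K+K\kappa$. If $\Phi(x_t)=0$ and $t<m$, the path has not entered an exit chain, and $p_t\ge K$.

Now take $v'=v$. Since $Z\le2$ along these other paths, their brackets are at least $K-3\kappa=\kappa>1$. Hence every $Z(v,j)$, $1\le j\le m$, is within $\eta$ of the minimum in (7). So is their weighted average $w(v)$. ∎

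We have $\|Q_\star\|\le2C\le16\kappa^2\gamma^{-m}$, and (1) is positively homogeneous in $\theta$. From now on we divide $Q_\star$ by $16\kappa^2\gamma^{-m}$. Then $\|Q_\star\|\le1$, and the tolerance in Lemma 3 becomes $\epsilon_0$.

### C. Complexity for Finite State Spaces

**Theorem 3.** *Fix either scheme, a horizon $N$ and a rational $\gamma$ with $\kappa>1$. Let a finite model and a rational table $Q_\star$ with $\|Q_\star\|\le1$ be given, satisfying the assumptions of Section II. Finding an exact tuning is in PPAD. Finding a tuning with $\|Q_\theta-Q_\star\|\le\epsilon_0$ is PPAD-hard, even for exact models with at most five inputs.*

*Proof.* Hardness follows from [9, Theorem 2.1] and Lemmas 2 and 3. The system has size linear in the number of gates, and $w$ is computed from $\theta$ by dynamic programming.

For membership, we use the following result of [12]. If a self-map of a rational box is given by a circuit of additions, minima, maxima, rational constants and multiplications by such constants, then computing an exact rational fixed point is in PPAD. The map (4) has such a description of polynomial size. By the proof of Theorem 1, each of its fixed points gives an exact tuning. ∎

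## IV. Analytical Case Study: A Smooth System on the Unit Cube

We now construct an infinite circuit that no measurable assignment comes close to satisfying. Let $X=\mathbb R^3/\mathbb Z^3$, identified with $[0,1)^3$. Let $\nu$ be its Lebesgue measure, and let $e_3=(0,0,1)$.

### A. A Circuit without Measurable Solutions

**Lemma 4.** *There are integer matrices $M_1,\dots,M_{128}$ with determinant $1$ and $M_ie_3=e_3$ such that every measurable $\Delta\subset X$ of measure $d$ satisfies*

$$\frac1{128}\sum_i\nu(\Delta\,\triangle\,M_i^{-1}\Delta)\ge\tfrac32\,d(1-d).$$

*Proof.* Let $\phi_i=(1,i,i^2)$ and $\omega_i=(i,-1,0)$, so that $\phi_i^\top\omega_i=0$. Any three of the $\phi_i$ are linearly independent. By compactness of the unit sphere, there is $\tau>0$ such that every $\xi\ne0$ lies in at most two of the sets

$$\Omega_i=\{\xi:|\phi_i^\top\xi|\le\tau|\xi|\}.$$

Take an integer $n_0\ge2/\tau$ and let $M_i=I+n_0\phi_i\omega_i^\top$. We have $\phi_i^\top M_i^\top\xi=\phi_i^\top\xi$. If $\xi\notin\Omega_i$, then

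$$|M_i^\top\xi|\ge n_0|\phi_i^\top\xi|-|\xi|\ge|\phi_i^\top\xi|/\tau .$$

Hence at least one of $\xi$ and $M_i^\top\xi$ always lies in $\Omega_i$.

Let $g=\mathbf 1_\Delta-d$, and let $g_i$ be the Euclidean norm of its Fourier coefficients with frequencies in $\Omega_i$. By the Cauchy–Schwarz inequality,

$$|\langle g,g\circ M_i\rangle|\le\sum_{\xi\ne0}|\hat g(\xi)|\,|\hat g(M_i^\top\xi)|\le2\|g\|_2\,g_i .$$

Since $\sum_ig_i^2\le2\|g\|_2^2$, the average of the $g_i$ is at most $\|g\|_2/8$. The claim follows from $\|g\|_2^2=d(1-d)$ and

$$\nu(\Delta\,\triangle\,M_i^{-1}\Delta)=2\|g\|_2^2-2\langle g,g\circ M_i\rangle.\qquad∎$$

For $z\in X$, read the digit $\lfloor4096z_1\rfloor$ as a triple

$$(i(z),j(z),r(z))\in\{1,\dots,128\}\times\{1,\dots,4\}\times\{1,\dots,8\}.$$

Define, modulo $\mathbb Z^3$,

$$E_1z=(4096z_1,z_2,z_3),\qquad E_2z=M_{i(z)}E_1z .$$

Under $\nu$, the variables $i(z),j(z),r(z),E_1z$ are independent and uniform. Both maps preserve $\nu$ and commute with translations along $e_3$. These translations leave the digit unchanged.

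To each $z$ we attach nodes $c(z),c_1(z),\dots,c_4(z)$, some auxiliary nodes, and the following gates.

- A binary tree of three PURIFY gates has root $c(z)$ and leaves $c_1(z),\dots,c_4(z)$. When these gates are satisfied, at most one leaf is $\bot$, and all leaves equal $c(z)$ if it is pure.
- An acyclic NOR circuit computes $c(z)$ from $c_{j(z)}(E_1z)$ and $c_{j(z)}(E_2z)$. If $r(z)\ne1$, it computes their sum modulo $2$. If $r(z)=1$, it computes the constant $\mathbf 1[z_3<1/2]$.

NOR gates compute any Boolean function of pure inputs, constants included. We pad these three NOR circuits with unused gates, so that every $z$ carries the same finite set of nodes.

**Lemma 5.** *No Lebesgue measurable assignment satisfies all the gates attached to $z$ for every $z$ outside a set of measure at most $\beta=1/3000$.*

*Proof.* Suppose that one does. We identify nodes with their values, and call $z$ *good* if its gates are satisfied.

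We first bound $I=\{z:c(z)=\bot\}$. For $k=1,2$, the index $j(z)$ is uniform and independent of $E_kz$. Hence $c_{j(z)}(E_kz)=\bot$ has probability at most $\nu(I)/4+\beta$. A good point with two pure inputs is not in $I$. Therefore $\nu(I)\le\nu(I)/2+3\beta$, that is, $\nu(I)\le6\beta$.

Let $\bar c=\mathbf 1[c=1]$. If $z,E_1z,E_2z$ are good and $E_1z,E_2z\notin I$, then

$$\bar c(z)=\begin{cases}\bar c(E_1z)+\bar c(E_2z)\bmod 2,&r(z)\ne1,\\ \mathbf 1[z_3<1/2],&r(z)=1.\end{cases}\tag{10}$$

Thus (10) fails on a set of measure at most $15\beta=1/200$.

Let $\Delta_h=\{z:\bar c(z)\ne\bar c(z+he_3)\}$ and $d(h)=\nu(\Delta_h)$. Translation is continuous in $L^1$, so $d$ is continuous, and $d(0)=0$. The second line of (10) gives $d(1/2)\ge1/8-1/100>1/16$. Hence $d(h)=1/16$ for some $h$.

Apply the first line of (10) at $z$ and at $z+he_3$. Outside a set of measure $1/100$, a point with $r(z)\ne1$ lies in $\Delta_h$ whenever exactly one of $E_1z,E_2z$ does. Lemma 4 now yields

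$$\frac1{16}=d(h)\ge\frac78\cdot\frac32\cdot\frac1{16}\cdot\frac{15}{16}-\frac1{100}>0.066,$$

a contradiction. ∎

### B. The Error of Measurable Stage Costs

**Theorem 4.** *Fix either scheme, and $\gamma,N$ with $\kappa>1$. There are $\delta>0$ and a deterministic system on $[0,1]^3$, with at most five inputs and an exact model, that satisfy the assumptions of Section II and the following.*

(i) *The functions $f(\cdot,a)$, $L(\cdot,a)$, $Q_\star(\cdot,a)$ and $V_\star$ are $C^\infty$, and $\|Q_\star\|\le1$. In Scheme T, every optimal policy reaches $s_{\rm e}=0$ within $N$ steps.*

(ii) *A bounded exact tuning exists.*

(iii) *Every tuning with a Lebesgue measurable stage cost has error greater than $\epsilon_0$ on a set of states of measure at least $\delta$.*

*Proof.* Apply Lemma 2 and Section III-B to the circuit above. Apart from $s_{\rm e}$, the state space consists of a finite number $n$ of copies of $X$. Let $\mu$ be its normalized Lebesgue measure.

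*Step 1: the lower bound before smoothing.* A transition that does not end at $s_{\rm e}$ changes the $X$-coordinate by the identity, $E_1$ or $E_2$. Let $B$ be a measurable set of states not containing $s_{\rm e}$. Its projection on $X$ has measure at most $n\mu(B)$. There are fewer than $2^{2N+1}$ words of length at most $2N$ in $E_1,E_2$, and each preserves $\nu$. With $c_0=n2^{2N+1}$, we obtain

$$\nu\{z:\text{a state over }z\text{ can reach }B\text{ within }2N\text{ steps}\}\le c_0\,\mu(B).\tag{11}$$

Let $\ell$ be measurable. Preimages of null sets are null, so $Q_\theta-\lambda$ is measurable. In Scheme T, we may replace $\lambda(s)$ by the midpoint of the range of $Q_\star(s,\cdot)-Q_\theta(s,\cdot)+\lambda(s)$. This choice is measurable and increases the error at no state. Thus we may assume that $Q_\theta$ and the function $w$ of Lemma 3 are measurable.

Let $B$ be the set of states other than $s_{\rm e}$ with error above $\epsilon_0$. By Lemmas 2 and 3, the gates attached to $z$ are satisfied for all $z$ outside the set in (11). Lemma 5 gives $\mu(B)\ge2\delta$, where $\delta=1/(6000c_0)$.

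*Step 2: smoothing.* Map copy $k=0,\dots,n-1$ of $X$ onto a slab of the cube by

$$\iota(z,k)=\big((k+z_1)/n,\;z_2,\;z_3\big),$$

and set $\iota(s_{\rm e})=0$. This map carries $\mu$ to Lebesgue measure. In Scheme T, order the copies by increasing number of optimal steps to $s_{\rm e}$.

In these coordinates, $f$ is affine and $Q_\star$ is constant on each of finitely many disjoint open polytopes. These can be chosen inside the open slabs, and they cover the cube up to a null set. Choose a smooth $\psi$ with values in $[0,1]$ and compact support in their union, such that $\mathcal N=\{\psi\ne1\}$ has measure at most $\delta/c_0$.

Replace $f$ by $\psi f$ and $Q_\star$ by $\psi Q_\star$, both extended by zero. The dynamics still map into the cube, and $V_\star$ becomes $\psi V_\star$. Define $L$ by (8). All these functions are smooth, and $Q_\star$ is optimal when $\gamma<1$.

In Scheme T, the origin is absorbing, has zero cost, and is reached by input $5$. Multiplication by $\psi$ cannot move a successor to a later slab. Optimal inputs therefore still reach the origin within $N$ steps. If $\psi(s)$ is small enough, all inputs reach it within two steps, because $\psi$ vanishes near the origin. A trajectory that never reaches the origin thus keeps $\psi$ bounded away from zero and uses non-optimal inputs infinitely often. Its cost for $\gamma=1$ is infinite, so $Q_\star$ is optimal in this case too. This proves (i), and (ii) follows from Theorem 1.

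*Step 3: transfer of the lower bound.* Take a tuning on the cube with measurable $\ell$, and compose it with $\iota$. Consider a state of the unsmoothed system that cannot reach $\iota^{-1}(\mathcal N)\setminus\{s_{\rm e}\}$ within $N$ steps. From this state, the two systems have the same admissible paths, the same path costs and the same target values. They therefore have the same error. By (11), the remaining states have measure at most $\delta$. Subtracting this from the bound $2\delta$ of Step 1 proves (iii). ∎

We close with some observations on Theorem 4.

- The constants $\epsilon_0$ and $\delta$ do not depend on the parametrization. For any Borel tuning, such as a neural network, the mean squared error over the cube is at least $\delta\epsilon_0^2$. With the terminal cost $V_\star$ and no terminal constraint, the smooth cost $L$ is exact on the same system.
- The threshold is sharp by Theorem 2. For Scheme F with $N=3$, the obstruction occurs exactly when $\gamma>(\sqrt5-1)/2$. For Scheme T with $\gamma=1$, it occurs exactly when $N\ge4$.
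- The size of the error is sharp in $N$. For fixed $\gamma\in(1/2,1)$, the ratio $\epsilon_0/\gamma^{m+1}$ is bounded below over all horizons with $\kappa>1$. Under the assumptions of (5), the cost of [1] therefore has the smallest worst-case uniform error among all measurable costs, up to a factor depending only on $\gamma$.
- The obstruction concerns $Q_\star$, the function that $Q$-learning fits. In these examples, the cost $A_\star$ still delivers the optimal policy.

## V. Conclusions

For deterministic models with finitely many inputs and bounded $Q_\star$, we have shown that the representation theorem of [1] remains true at a finite horizon without a tuned terminal cost. This holds for a discounted scheme with a free end point, and for a scheme constrained to a reachable optimal steady state. When $\kappa\le1$, arbitrarily accurate tunings can be computed. When $\kappa>1$, finding them is PPAD-hard for finite systems, and they can all be non-measurable for smooth ones. The existence of an exact stage cost thus does not by itself justify learning it.

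The examples are worst-case constructions, and Theorem 1 does not assert that the exact cost is positive definite. Continuous input sets, and conditions on the model that restore regularity when $\kappa>1$, remain to be studied.

## References

[1] S. Gros and M. Zanon, "Data-driven economic NMPC using reinforcement learning," *IEEE Trans. Autom. Control*, vol. 65, no. 2, pp. 636–648, 2020.

[2] L. Grüne, "Economic receding horizon control without terminal constraints," *Automatica*, vol. 49, no. 3, 2013.

[3] M. Diehl, R. Amrit, and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Autom. Control*, vol. 56, no. 3, 2011.

[4] A. B. Kordabad, M. Zanon, and S. Gros, "Equivalence of optimality criteria for Markov decision process and model predictive control," arXiv:2210.04302.

[5] M. Zanon, S. Gros, and M. Palladino, "Stability-constrained Markov decision processes using MPC," *Automatica*, vol. 143, 110399, 2022.

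[6] A. S. Anand, A. B. Kordabad, M. Zanon, and S. Gros, "Optimality conditions for model predictive control: Rethinking predictive model design," arXiv:2412.18268.

[7] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521.

[8] D. Garg et al., "IQ-Learn: Inverse soft-Q learning for imitation," in *Advances in Neural Information Processing Systems*, 2021.

[9] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," in *Proc. FOCS*, 2022, arXiv:2209.15149.

[10] R. S. Simon and G. Tomkowicz, "A Bayesian game without ε-equilibria," *Israel J. Math.*, 2018, arXiv:1702.02090.

[11] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. Syst. Sci.*, vol. 22, no. 3, 1981.

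[12] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.*, vol. 39, no. 6, 2010.
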